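# Optimal Iteration Exponents for Min-Max Convex Semi-Infinite Programming with Sampled Violated Constraints

Claude

*Autonomous unpublished manuscript*

**Abstract.** Exchange methods for convex min-max problems with infinitely many constraints avoid global maximization by asking only for some violated constraint. We suppose that this constraint is found by random sampling at one trial point, and that the $n$ variables range over a box. We ask how many such searches are needed to find a point whose value is at most the optimal value and whose violation probability is at most $\varepsilon$, when the bound may not depend on the conditioning of the data. For fixed $n$, and up to powers of $\log\log(1/\varepsilon)$, the answer is $\log^{n}(1/\varepsilon)$ for convex constraints and $\log^{\lceil n/2\rceil}(1/\varepsilon)$ for affine constraints. The lower bounds hold for every randomized algorithm that sees the constraints only through these searches. The first exponent is attained by an exchange method that retains at most $n$ constraints. The second is attained by a new algorithm, based on a covering theorem for convex sets that avoid finitely many flats of codimension two.

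**Keywords:** Exchange method; oracle complexity; random sampling; semi-infinite programming

**Mathematics Subject Classification:** 90C34; 90C60; 90C25; 52A35

## 1. Introduction

We study the min-max problem

$$
(P)\qquad \min_{x\in X}\ f(x):=\max\{f_1(x),\dots,f_J(x)\}\quad\text{s.t.}\quad g(x,\omega)\le0\quad\forall\omega\in\Omega,
$$

where $X=[-1,1]^n$. Its optimal value is denoted by $v^*$, and its data satisfy the following conditions.

**Assumption 1.1.**

(a) $\Omega$ is a compact subset of a Euclidean space and carries a Borel probability measure $\mu$.

(b) Each $f_i:\mathbb R^n\to\mathbb R$ is convex.

(c) $g:\mathbb R^n\times\Omega\to\mathbb R$ is continuous, and each $g(\cdot,\omega)$ is convex.

(d) Problem (P) is feasible.

Exchange methods replace (P) by a sequence of problems with finitely many constraints [7]. Building on [17], Zhang and Wu [16] proposed a method with two economical features. It never maximizes $g(x,\cdot)$, but only looks for an index violated by more than a tolerance $\rho$. It also discards all inactive constraints. They proved finite termination under strict convexity or regularity conditions, without an iteration bound. This leaves open whether the method is efficient, and whether another algorithm could make much better use of the same information.

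We answer these questions when violated indices are found by sampling from $\mu$. Put

$$
\mathcal V(x):=\{\omega\mid g(x,\omega)>0\},\qquad V(x):=\mu(\mathcal V(x)),\qquad L:=\ln(1/\varepsilon).
$$

A point $x\in X$ is an *$\varepsilon$-solution* if $f(x)\le v^*$ and $V(x)\le\varepsilon$. This is the kind of guarantee given by scenario optimization [3].

A *list* is an infinite sequence of independent samples from $\mu$. Different lists are independent. To make a *search*, an algorithm chooses a point $x\in\mathbb R^n$, a length $N$, and either a list it has used before or the next unused list. It receives the first of the first $N$ entries $\omega$ with $g(x,\omega)>0$, together with its position and the whole function $g(\cdot,\omega)$. If there is no such entry, the search *fails*.

An algorithm knows $f$, $\Omega$, $\mu$ and $\varepsilon$, and learns about $g$ only through searches. Its memory, computation and randomization are unrestricted. Let $T_n(\varepsilon)$ be the least number of searches with which some algorithm finds an $\varepsilon$-solution of every instance with probability at least $2/3$. Define $T_n^{\rm aff}(\varepsilon)$ in the same way for instances in which every $g(\cdot,\omega)$ is affine. We prove that, for sufficiently small $\varepsilon$,

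$$
c_n\Big(\frac L{\ln L}\Big)^{n}\le T_n(\varepsilon)\le C_nL^{n},\tag{1}
$$

$$
c_n\Big(\frac L{\ln L}\Big)^{\lceil n/2\rceil}\le T_n^{\rm aff}(\varepsilon)\le C_nL^{\lceil n/2\rceil}.\tag{2}
$$

Throughout, $c_n$ and $C_n$ are positive constants that depend only on $n$.

The upper bound in (1) is attained by a version of the method in [16]. Thus, for general convex constraints, neither keeping inactive constraints nor choosing other trial points can improve the exponent. For affine constraints, by contrast, the optimal exponent is about half as large.

Several earlier results are related. For planar linear programs with $N$ constraints, Gärtner et al. [6] showed that exchanging a random violated constraint takes $\Theta(\log^2N)$ expected steps in the worst case. Milatz [10] proved the lower bound $\Omega(\log^nN)$ for this process in dimension $n$. Both results concern one particular algorithm. Our upper bound in (1) adapts the analysis of randomized incremental algorithms [8, 14] and is included to match the lower bound. The main contributions are the two lower bounds for arbitrary algorithms and the upper bound in (2). A similar oracle appears in learning from random counterexamples [2], where the finite set of candidates is known in advance.

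The scope of (1) and (2) should be kept in mind. They concern bounds that are independent of conditioning. The rates for cutting-plane methods in [12, 15] involve quantities such as a strong convexity modulus or an inner radius, and our hard instances are very badly conditioned. Clarkson's reweighting algorithm [5] needs only $O(n\log N)$ expected iterations, but it samples an index according to its violations at many earlier points. Our lower bounds show that searches at single points cannot replace this stronger access.

Section 2 describes the algorithms and Section 3 analyzes them. Section 4 constructs the worst-case examples. Section 5 lists some remaining questions.

## 2. Algorithm description

Write $x\prec x'$ if $(f(x),x_1,\dots,x_n)$ is lexicographically smaller than $(f(x'),x'_1,\dots,x'_n)$. For a finite family $B$ of indices, let $x(B)$ be the least point of $X$ that satisfies the constraints in $B$. We use two standard facts.

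**(F1)** If $B\subseteq B'$, then $x(B)\preceq x(B')$. Equality holds if and only if $x(B)$ satisfies the constraints in $B'$.

**(F2)** Every $B$ has a subfamily with at most $n$ members and the same solution. Hence there are at most $n$ members whose individual deletion changes the solution.

For (F2), apply Helly's theorem to the constraint sets and the convex set $\{x\in X\mid x\prec x(B)\}$.

**Algorithm 2.1 (Exchange method on one list).**

**Step 0.** Put $N:=\lceil6n/\varepsilon\rceil$, $B_0:=\emptyset$ and $k:=0$. Identify the entries of the first list with their positions.

**Step 1.** Search this list at $x^k:=x(B_k)$ with length $N$. If the search fails, output $x^k$. Otherwise let $t_k$ be the position returned.

**Step 2.** Let $B_{k+1}$ be a minimal subset of $B_k\cup\{t_k\}$ with the same solution. Increase $k$ by one and return to Step 1.

The algorithm for affine constraints rests on the following theorem, which is proved in Section 3. A *flat* is an affine subspace.

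**Theorem 2.1.** *For all $d,m\ge1$ there are integers $v(d)$ and $b(d,m)$ with the following property. For every $Y\subset\mathbb R^d$ with $|Y|\le m$, there is a family of at most $b(d,m)$ flats of dimension $d-2$ such that every convex set $K\subseteq\operatorname{conv}Y$ avoiding these flats lies in the convex hull of at most $v(d)$ points of $Y$. For $d=1$ the family is empty.*

The essential point is that $v(d)$ does not depend on $m$.

Let $v:=\max\{4^n,v(1),\dots,v(n)\}$ and $\gamma:=1/(2v^2)$. Choose $F$ so that, in any flat of $\mathbb R^n$, the convex hull of at most $v$ points is described by at most $F$ affine inequalities. Choose an integer $r>n$ with

$$
v(F+vr)^n(1-\gamma)^{r-n}\le\tfrac14.\tag{3}
$$

These numbers depend only on $n$. For the next algorithm, put

$$
N:=\lceil L/\varepsilon\rceil,\qquad N':=\lceil2N\gamma^{-1}\ln(4vr)\rceil.
$$

Every search of this algorithm uses a new list, and every returned index is put into a set $W$. To *test* a point is to search at it with length $N$. The point is *accepted* if this search fails. Let $\hat f$ be the least value of $f$ at an accepted point, initially $+\infty$. The current localization set is the convex set

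$$
K:=\{x\in X\mid f(x)<\hat f,\quad g(x,\omega)\le0\ \ \forall\omega\in W\}.
$$

**Algorithm 2.2 (Affine constraints).** Run $\mathrm{Clear}(\mathbb R^n)$ and output the best accepted point. For a flat $E$, the procedure $\mathrm{Clear}(E)$ returns as soon as $K\cap E=\emptyset$. Until then it performs the following steps.

**Step 0.** Let $Z$ be the vertex set of $X\cap E$.

**Step 1.** Test a minimizer of $f$ on the closure of $K\cap E$.

**Step 2.** At each $p\in Z$, make $r$ searches of length $N'$. Intersect $\operatorname{conv}Z$ with the halfspaces they return, and let $Y$ be the vertex set of the resulting polytope.

**Step 3.** Apply Theorem 2.1 to $Y$ in $E$, and run $\mathrm{Clear}(E')$ for each flat $E'$ it provides.

**Step 4.** Replace $Z$ by a set of at most $v$ points of $Y$ whose convex hull contains $K\cap E$. Return to Step 1.

We make some remarks on the algorithms.

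(a) Algorithm 2.1 differs from the method of [16] in three ways. It uses tolerance zero on a random list, it breaks ties lexicographically, and it keeps a minimal determining set in place of the indices with positive multipliers. By (F2), $|B_k|\le n$.

(b) In Algorithm 2.2, the relations $|Z|\le v$ and $K\cap E\subseteq\operatorname{conv}Z$ always hold. Step 4 is possible by Theorem 2.1. The procedure returns after Step 1 if the test point is accepted or if $\dim E=0$.

(c) Algorithm 2.2 can also drop constraints. An unfinished call needs only its current samples, the inclusion in (b), and the relations $K\cap E'=\emptyset$ obtained in its current Step 3. By Helly's theorem, at most $C_n$ members of $W$ suffice to preserve all of these.

(d) Suppose that $g(x,\cdot)$ is $G$-Lipschitz for $x\in X$, and that balls of radius $s\le1$ centered in $\Omega$ have measure at least $cs^m$. If $\rho\le G$ and $\varepsilon<c(\rho/G)^m$, every $\varepsilon$-solution satisfies $\max_\omega g(x,\omega)\le\rho$. The upper bounds then apply to the stopping criterion of [16] with $L=O(\log(1/\rho))$.

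## 3. Termination and complexity analysis

We write $[t]:=\{1,\dots,t\}$.

**Theorem 3.1.** *Let Assumption 1.1 hold and let $0<\varepsilon\le1/2$. With probability at least $2/3$, Algorithm 2.1 outputs an $\varepsilon$-solution after at most $C_nL^n$ searches.*

*Proof.* The iterates increase strictly in the order $\prec$, so the algorithm stops, and its output is $x([N])$. By (F2) and symmetry, as in [3],

$$
\mathbb E\,V(x([N]))=\Pr\{x([N+1])\ne x([N])\}\le\frac n{N+1}.
$$

Hence the output fails to be an $\varepsilon$-solution with probability at most $1/6$.

For $S\subseteq[N]$, let

$$
\mathcal R(S):=\{t\in[N]\mid x(S\cup[t])\ne x(S\cup[t-1])\}.
$$

Fix $S$ and consider the $i$th position outside $S$. Condition on the multiset of the first $i$ entries outside $S$, and on all other entries. This determines which later positions belong to $\mathcal R(S)$. By (F2), the $i$th position belongs to it with conditional probability at most $n/i$. Therefore

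$$
\mathbb E\,2^{|\mathcal R(S)|}\le\prod_{i=1}^N(1+n/i)\le(N+1)^n.
$$

By a union bound, with probability at least $1-1/(N+1)\ge6/7$,

$$
|\mathcal R(S)|\le u:=(2n+1)\log_2(N+1)\quad\text{whenever }|S|\le n.\tag{4}
$$

We next observe that, for $j\le k$,

$$
t_i<t_j\ \text{ for all }j<i\le k\quad\Longrightarrow\quad t_j\in B_{k+1}.\tag{5}
$$

Otherwise $B_{k+1}\subseteq B_j\cup[t_j-1]$. The latter set has solution $x^j$, so $x^{k+1}\preceq x^j$, a contradiction.

Define the parent of an exchange $k$ to be the largest $j<k$ with $t_j\ge t_k$, or the root $-1$ if there is none. If $j\ge0$, then (5) gives $t_j\in B_k$, so in fact $t_j>t_k$. Again by (5), the positions belonging to $k$ and its non-root ancestors are distinct members of $B_{k+1}$. The tree therefore has depth at most $n$.

If $k$ is a child of $j$, then $B_k\subseteq B_{j+1}\cup[t_k-1]$. With $S:=B_k\cap B_{j+1}$, fact (F1) gives $x^k=x(S\cup[t_k-1])$, so $t_k\in\mathcal R(S)$. Children of the same node have distinct positions. Under (4), each node thus has at most $2^nu$ children, and there are at most $2(2^nu)^n$ searches. Since $1/6+1/7<1/3$, the theorem follows. □

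We turn to Theorem 2.1. The first lemma is a form of Pór's universality theorem for vector sequences [13]. We include a proof.

**Lemma 3.1.** *Fix $D,k\ge1$ and $\Lambda>1$. Every sequence of nonzero vectors in $\mathbb R^D$ that is long enough, in terms of $D,k,\Lambda$, has a subsequence $h_1,\dots,h_k$ of the form*

$$
h_i=\sum_{c=1}^st_{i,c}e_c,\qquad t_{i,c}>0,\qquad
\frac{t_{i+1,c+1}}{t_{i+1,c}}\ge\Lambda\frac{t_{i,c+1}}{t_{i,c}}\quad(i<k,\ c<s),\tag{6}
$$

*for some $s\le D$ and vectors $e_1,\dots,e_s$.*

*Proof.* We apply Ramsey's theorem a bounded number of times. First arrange that, for each $j\le D+1$, either all $j$-subsets are independent or all are dependent. The vectors then span a space of some dimension $s$ in which any $s$ of them form a basis. Next arrange that their determinants, taken in increasing order, have one sign. We may take it to be positive. If $s=1$, we are done.

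For $1\le c<s$, write an increasing $(s+2)$-tuple of positions as $(U,a,i,j,b,U')$, where $|U|=c-1$. Put

$$
[p,q]:=\det(h_U,h_p,h_q,h_{U'}),\qquad\chi:=\frac{[a,j]\,[i,b]}{[a,i]\,[j,b]}.
$$

Arrange that, for each $c$, the inequality $\chi\ge\Lambda$ holds for all tuples or for none.

We show that it holds for all. Fix $U$ and $U'$ at the two ends of the sequence. Modulo the span of their vectors, the remaining vectors are planar and satisfy $[p,q]>0$ for $p<q$. They lie in an open halfplane. After positive rescaling, which preserves $\chi$, we may therefore write $[p,q]=\xi_q-\xi_p$ with increasing real numbers $\xi_p$. Then

$$
\chi=\frac{\xi_j-\xi_a}{\xi_i-\xi_a}\cdot\frac{\xi_b-\xi_i}{\xi_b-\xi_j},
$$

and both factors exceed one. If the sequence is long enough, a closest consecutive pair has at least $\Lambda+2$ points on one side. If these points are on the right, use the pair as $(a,i)$ and the last two points as $(j,b)$. The first factor is then at least $\Lambda$. The other case is symmetric.

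Now choose $k$ positions preceded by $a_1<\dots<a_s$ and followed by $b_1<\dots<b_s$. Define linear forms

$$
u_c(h):=\det(h_{a_1},\dots,h_{a_{c-1}},h,h_{b_{c+1}},\dots,h_{b_s}).
$$

They are independent, since $u_c(h_{a_j})=0$ for $j<c$ and $u_c(h_{a_c})>0$. Let $e_1,\dots,e_s$ be the dual basis and put $t_{i,c}:=u_c(h_i)>0$. For chosen positions $i<j$, the quotient $(t_{j,c+1}/t_{j,c})/(t_{i,c+1}/t_{i,c})$ is a value of $\chi$ with $a=a_c$ and $b=b_{c+1}$. This proves (6). □

The next lemma is in the spirit of weak $\varepsilon$-nets [1]. Here, however, the flats must be chosen without knowing the points.

**Lemma 3.2.** *For $d\ge2$ there are integers $k_0(d)$ and $b_0(d)$ with the following property. Given nonzero affine functions $h_1,\dots,h_{k_0}$ on $\mathbb R^d$, there are at most $b_0$ flats of dimension $d-2$ such that one of them meets $\operatorname{conv}\{q_1,\dots,q_{k_0}\}$ whenever*

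$$
h_j(q_j)\le0\le h_i(q_j)\quad\text{and}\quad h_j(q_j)\ne h_i(q_j)\qquad(i\ne j).\tag{7}
$$

*Proof.* Put $D=d+1$, $\Lambda=3D^2$ and $k=6D^3+3$. By Lemma 3.1, applied in the space of affine functions, we may pass to $k$ functions of the form (6). For $1<j<k$ and $c^-<c<c^+$, define

$$
\varphi_1:=\frac{t_{j-1,c^+}}{t_{j-1,c}}e_{c^+},\qquad\varphi_2:=-e_c,\qquad
\varphi_3:=\frac{t_{j+1,c^-}}{t_{j+1,c}}e_{c^-}.\tag{8}
$$

Our family consists of all sets $\{\varphi_1=\varphi_2=\varphi_3\}$ that are flats of dimension $d-2$.

Let the points satisfy (7), and fix $1<j<k$. The numbers $e_c(q_j)$ do not all vanish, and $h_j(q_j)\le0$. Hence the smallest term $t_{j,c}e_c(q_j)$ is negative. For this $c$, put

$$
R_{c'}(i):=\frac{t_{i,c'}e_{c'}(q_j)}{t_{i,c}|e_c(q_j)|}.
$$

Then $R_{c'}(j)\le D$ for all $c'$. Since $h_{j\pm1}(q_j)\ge0$, there are $c^+$ and $c^-$ with $R_{c^+}(j+1)\ge1/D$ and $R_{c^-}(j-1)\ge1/D$. As $\Lambda>D^2$, (6) forces $c^-<c<c^+$. It also gives

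$$
\begin{aligned}
&0<R_{c^+}(i)\le\tfrac13\quad(i\le j-1),&\qquad&R_{c^+}(i)\ge3\quad(i\ge j+2),\\
&0<R_{c^-}(i)\le\tfrac13\quad(i\ge j+1),&&R_{c^-}(i)\ge3\quad(i\le j-2).
\end{aligned}\tag{9}
$$

Among the $2D^3+1$ indices $2,5,\dots,k-1$, three indices $j_1<j_2<j_3$ have the same triple $(c^-,c,c^+)$. Use (8) with $j=j_2$. By (9), all three functions are positive at $q_{j_a}$, and there $\varphi_a$ is at least three times each of the other two.

After positive scaling of its columns, the matrix $(\varphi_a(q_{j_b}))$ is therefore $I+M$, where $M$ has zero diagonal and entries in $[0,1/3]$. This matrix is invertible. The contraction $w\mapsto\mathbf1-Mw$ maps $[0,1]^3$ into $[1/3,1]^3$, so $(I+M)w=\mathbf1$ has a positive solution. Thus $\varphi_1=\varphi_2=\varphi_3$ at some convex combination of the three points. The affine functions $\varphi_1-\varphi_2$ and $\varphi_2-\varphi_3$ are independent and have a common zero. Their common zero set therefore has dimension $d-2$. □

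*Proof of Theorem 2.1.* For $d=1$, take $v(1)=2$. Let $d\ge2$ and $Y\ne\emptyset$. For each nonempty $Z\subseteq Y$, fix a description of $\operatorname{conv}Z$ by inequalities $h\ge0$ with $h$ affine and nonconstant. Let $\mathcal H$ consist of all these functions and their negatives. Its size can be bounded in terms of $d$ and $m$.

Take all flats $\{h=h'=0\}$ of dimension $d-2$ with $h,h'\in\mathcal H$. Add the flats of Lemma 3.2 for every $k_0$-tuple from $\mathcal H$. Let $K\subseteq\operatorname{conv}Y$ be convex and avoid all these flats.

Call a nonempty set $\{x\in K\mid h(x)<0\}$ with $h\in\mathcal H$ a *cap*. Let $K_1,\dots,K_t$ be the distinct inclusion-minimal caps, defined by $h_1,\dots,h_t$. We claim that $t<k_0$.

First, two of these caps that intersect must cover $K$. Otherwise, since neither contains the other, the image of $K$ under $(h_i,h_j)$ meets all four closed quadrants. It then contains the origin. The functions $h_i,h_j$ are not proportional, because their caps are neither equal nor disjoint. Hence $K$ meets one of our flats, which is impossible.

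If $K_i$ and $K_j$ cover $K$, every other minimal cap meets both, since it is contained in neither. It follows that either all pairs are disjoint or all pairs cover $K$. In the first case, points $q_j\in K_j$ satisfy (7). In the second case, points $q_j\in K\setminus K_j$ satisfy (7) for the functions $-h_j$. Lemma 3.2 therefore gives $t<k_0$.

Choose one point in each $K_j$. By Carathéodory's theorem, these points lie in $\operatorname{conv}Z$ for a nonempty $Z\subseteq Y$ with $|Z|\le v(d):=(d+1)k_0$. If $K\not\subseteq\operatorname{conv}Z$, some inequality of $\operatorname{conv}Z$ defines a cap. That cap contains a minimal cap, and hence one of the chosen points. This is a contradiction. □

**Theorem 3.2.** *Let Assumption 1.1 hold and let every $g(\cdot,\omega)$ be affine. If $\varepsilon$ is small enough in terms of $n$, then with probability at least $2/3$ Algorithm 2.2 outputs an $\varepsilon$-solution after at most $C_nL^{\lceil n/2\rceil}$ searches.*

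*Proof.* Consider a call $\mathrm{Clear}(E)$ with $d=\dim E\ge1$. Call one pass through Steps 1–4 a *round*, and put

$$
\Phi:=\mu\Big(\bigcup_{p\in Z}\mathcal V(p)\Big).
$$

A constraint violated at a point of $\operatorname{conv}Z$ is violated at some point of $Z$. Hence $V\le\Phi$ on $\operatorname{conv}Z$, and $\Phi$ never increases. The probabilities below are conditional on the history before the round.

If $\Phi\le1/(2N)$, the test in Step 1 accepts with probability at least $1/2$, and the call then ends.

Suppose that $\Phi>1/(2N)$ and that Step 2 is reached. Call $p\in Z$ *heavy* if $V(p)\ge\gamma\Phi$. By the choice of $N'$, the probability that some search at a heavy point fails is at most $1/4$.

For the analysis, continue each search of Step 2 at a point with $V(p)>0$ until a violated index appears. The resulting samples are independent, with laws $\mu(\cdot\mid\mathcal V(p))$. We use the sampling argument of [4]. Each point of $Y$ is determined in $E$ by $d$ equations, chosen from the inequalities of $\operatorname{conv}Z$ and these samples. There are at most $(F+vr)^n$ choices. Fix a choice, condition on its samples, and suppose that it determines a point $y$. If $p$ is heavy and

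$$
\mu(\mathcal V(y)\cap\mathcal V(p))>\gamma V(p),
$$

then $y$ satisfies the other samples at $p$ with probability at most $(1-\gamma)^{r-n}$.

Combining this with (3), we obtain, with probability at least $1/2$,

$$
\mu(\mathcal V(y)\cap\mathcal V(p))\le\gamma\Phi\qquad(y\in Y,\ p\in Z).
$$

For points $p$ that are not heavy, the inequality is automatic. On this event $V(y)\le v\gamma\Phi$ for all $y\in Y$. Step 4 then replaces $\Phi$ by at most $v^2\gamma\Phi=\Phi/2$.

The expected number of rounds is thus at most $2\lceil\log_2(2N)\rceil+2=O(L)$. Each round makes at most $C_n$ searches of its own and at most $C_n$ calls in dimension $d-2$. Let $S_d$ be the supremum, over instances and histories, of the expected number of searches in a call of dimension $d$. Then

$$
S_0\le1,\qquad S_1\le C_nL,\qquad S_d\le C_nL(1+S_{d-2}).
$$

Hence $S_n\le C_nL^{\lceil n/2\rceil}$. More than $6S_n$ searches are made with probability at most $1/6$.

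At termination $K=\emptyset$. An optimal point of (P) satisfies all constraints in $W$, so $\hat f\le v^*$. A test accepts a point with $V(x)>\varepsilon$ with conditional probability at most $(1-\varepsilon)^N\le\varepsilon$. The probability that this ever happens is at most $\varepsilon S_n$, which is at most $1/6$ for small $\varepsilon$. □

Recursion on lower-dimensional flats goes back to Megiddo [9], who lowers the dimension by one. Theorem 2.1 is what allows us to lower it by two.

## 4. Worst-case examples

A *layered family* in $\mathbb R^n$ consists of a finite set $\mathcal A$ of *keys*, a finite index set $I$ with *levels* $\lambda(i)\in\{0,\dots,H\}$, and convex functions $g_i^a$ for $a\in\mathcal A$ and $i\in I$. We impose two requirements.

- The functions of level zero do not depend on $a$, and their maximum is at least $\|x\|_\infty-1$.
- Each key $a$ has a Slater point $p_a$, that is, $g_i^a(p_a)<0$ for all $i$.

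For a given key, $x$ is *$\delta$-feasible* if $g_i^a(x)\le\delta$ for all $i$. An index $i$ is *$\delta$-exposed* at $x$ if

$$
g_i^a(x)\ge-\delta,\qquad g_j^a(x)\le\delta\quad\text{whenever }\lambda(j)<\lambda(i).
$$

We omit $\delta$ when it is zero.

We shall use the following *stability property*. Take finitely many conditions, each stating that $x$ is feasible for a given key, or that a given index of positive level is exposed at $x$ for a given key. If they have no common solution, then neither do their $\delta$-versions for small $\delta>0$. Indeed, level zero bounds all approximate solutions, and a limit point as $\delta\to0$ would be an exact solution.

Call a list with entries in $I$ *ordered* if every index occurs in it and the first occurrences have nondecreasing levels. A search of unlimited length on an ordered list returns an exposed index, unless the trial point is feasible.

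**Lemma 4.1.** *Let $T\ge1$ and $\varepsilon<|I|^{-1}(10T|I|^2)^{-H}$. Suppose that, for any $T$ fixed ordered lists, every deterministic algorithm making $T$ searches of unlimited length outputs a feasible point for at most one tenth of the keys. Then there is a measure $\mu$ on $\Omega=I$ such that, for any $f$, every algorithm making at most $T$ searches has success probability at most $1/5$ for some key.*

*Proof.* Put $R=10T|I|^2$ and take $\mu(i)$ proportional to $R^{-\lambda(i)}$. Every index has measure greater than $\varepsilon$, so every $\varepsilon$-solution is feasible. If $\lambda(i)>\lambda(j)$, then $i$ precedes $j$ in a given list with probability at most $1/R$. Hence the first $T$ lists are all ordered with probability at least $9/10$.

Choose the key uniformly and independently, and condition on the lists and on the algorithm's random choices. A search of unlimited length determines the answer for every finite length. The average success probability is therefore at most $1/10+1/10$. □

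We first treat convex constraints. The construction places $\ell$ independent problems of dimension $n-1$ inside one another. Each constraint of a later problem is repeated at every possible location, so it reveals nothing about the earlier problems.

**Lemma 4.2.** *For integers $n\ge1$ and $\ell,Q\ge2$, there is a layered family of piecewise affine functions in $\mathbb R^n$ with*

$$
|\mathcal A|=Q^{\ell^n},\qquad|I|\le(2\ell)^n,\qquad H\le n(\ell+1),
$$

*and with the following properties.*

*(C1) For fixed $x$ and $i$, the keys for which $i$ is exposed at $x$ give at most $Q$ distinct functions $g_i^a$.*

*(C2) Each point is feasible for at most one key.*

*Proof.* For $n=1$, assign a nondegenerate closed interval to every word of length at most $\ell$ over $[Q]$. The empty word receives $[-1,1]$. The $Q$ extensions of a word receive disjoint intervals in the interior of its interval. For $a\in[Q]^\ell$ and $0\le t\le\ell$, let $g_t^a$ be the distance to the center of the interval of $a_1\dots a_t$, minus its radius. Give this function level $t$. If $t\ge1$ is exposed at $x$, then $x$ determines $a_1,\dots,a_{t-1}$. This proves (C1), and (C2) is clear.

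Suppose that a family $(\mathcal A,I,\lambda,g)$ has been constructed in $\mathbb R^{n-1}$. By stability, (C1) and (C2) hold in their $\delta$-versions for some $\delta\in(0,1]$.

*Construction.* For $b\in\mathcal A$, put $u_b(y):=C(2p_b^Ty-\|p_b\|_2^2+1)$. Choose $C$ large and then $\beta>0$ small, so that on the cube $p_b+[-2\beta,2\beta]^{n-1}$ we have

$$
g_i^b<0\quad(i\in I),\qquad u_b\ge0,\qquad u_b\ge u_{b'}+1\quad(b'\ne b).\tag{10}
$$

These cubes are disjoint by (C2), and they lie in $(-1,1)^{n-1}$.

For words $\sigma$ over $\mathcal A$, define local coordinates by $y_\emptyset:=y$ and $y_{\sigma b}:=(y_\sigma-p_b)/\beta$. The cubes $U_\sigma:=\{y\mid\|y_\sigma\|_\infty\le2\}$ shrink as words are extended. They are disjoint for distinct words of equal length. Let $M\ge1$ bound all $|u_b(y_\sigma)|$ and $|g_i^b(y_\sigma)|$ for $\|y\|_\infty\le1$ and $|\sigma|<\ell$.

For a small $\tau\le\delta/M$, put

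$$
\zeta_t:=\tau^{(H+3)t},\qquad\eta_{t,j}:=\zeta_{t-1}\tau^{j+1},\qquad\theta_t:=\zeta_{t-1}\tau^{H+2}.
$$

Define affine functions by $\alpha_\emptyset:=0$ and $\alpha_{\sigma b}(y):=\alpha_\sigma(y)+\zeta_tu_b(y_\sigma)$ for $|\sigma|=t-1$.

A new key is $a=(a_1,\dots,a_\ell)\in\mathcal A^\ell$. Write $\sigma_t:=a_1\dots a_{t-1}$. For $x=(y,z)\in\mathbb R^{n-1}\times\mathbb R$, $t\in[\ell]$ and $i\in I$, the new functions are

$$
\begin{aligned}
G_0(x)&:=\max\Big\{\|x\|_\infty-1,\ \max_{|\sigma|<\ell}\alpha_\sigma(y)-z\Big\}&&\text{at level }0,\\
G_{t,i}(x)&:=\max_{|\sigma|=t-1}\big[\alpha_\sigma(y)+\eta_{t,\lambda(i)}\,g_i^{a_t}(y_\sigma)\big]-z&&\text{at level }1+\lambda(i),\\
G_{t,*}(x)&:=z-\alpha_{\sigma_t}(y)-\theta_t&&\text{at level }H+1+t.
\end{aligned}
$$

They are convex and piecewise affine. There are $1+\ell(|I|+1)$ indices and the highest level is $H+1+\ell$, so the size bounds hold.

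*Slater points.* Choose $y$ with $y_a=0$, and put $z:=\alpha_{\sigma_\ell}(y)+\theta_\ell/2$. For each $t$, the point $y_{\sigma_t}$ lies in the cube of (10) for $b=a_t$. Consequently, for small $\tau$,

$$
0<z-\alpha_{\sigma_t}(y)=\sum_{s=t}^{\ell-1}\zeta_su_{a_s}(y_{\sigma_s})+\frac{\theta_\ell}2<\theta_t.
$$

If a word $\sigma\ne\sigma_t$ of length $t-1$ first differs from $\sigma_t$ at position $s$, then, for small $\tau$,

$$
\alpha_{\sigma_t}(y)-\alpha_\sigma(y)\ge\zeta_s-2M\sum_{s'>s}\zeta_{s'}\ge\frac{\zeta_{t-1}}2>M\eta_{t,0}.
$$

Also $g_i^{a_t}(y_{\sigma_t})<0$ and $\|x\|_\infty<1$. Hence all the new functions are negative at $x$.

*Property (C2).* Suppose that $G_{t,*}(x)\le0$ and $G_{t,i}(x)\le0$ for all $i$. Then

$$
g_i^{a_t}(y_{\sigma_t})\le\theta_t/\eta_{t,\lambda(i)}\le\delta\qquad(i\in I).
$$

By the $\delta$-version of (C2), $x$ and $\sigma_t$ determine $a_t$. Induction on $t$ proves (C2).

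*Property (C1).* If $(t,*)$ is exposed, the same argument shows that $x$ determines $\sigma_t$, and hence $G_{t,*}$. The function $G_0$ and the functions $G_{t,i}$ with $\lambda(i)=0$ do not depend on the key.

Let $(t,i)$ be exposed with $\lambda(i)\ge1$, and let $\sigma$ attain the maximum in $G_{t,i}(x)$. Since $G_0(x)\le0$,

$$
0\le z-\alpha_\sigma(y)\le\eta_{t,\lambda(i)}\,g_i^{a_t}(y_\sigma)\le\eta_{t,\lambda(i)}M.
$$

For $\lambda(j)<\lambda(i)$, the inequality $G_{t,j}(x)\le0$ now gives $g_j^{a_t}(y_\sigma)\le\tau M\le\delta$. Thus $i$ is $\delta$-exposed at $y_\sigma$ for the key $a_t$. Level zero gives $y\in U_\sigma$, so $\sigma$ is determined by $x$ and $t$. There are therefore at most $Q$ possibilities for $g_i^{a_t}$, and this function determines $G_{t,i}$. □

**Theorem 4.1.** *Let $n\ge1$ and $\ell\ge2$ be integers. If $\varepsilon<(2\ell)^{-8n^2\ell}$, then $T_n(\varepsilon)\ge\ell^n$. The bound holds for every fixed objective, even if $\Omega$ is finite, the constraints are smooth and convex, and a Slater point exists.*

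*Proof.* Take the family of Lemma 4.2. Its functions are globally Lipschitz, so convolution with one sufficiently narrow mollifier makes them smooth and convex while changing them uniformly by an arbitrarily small amount. By stability, (C1) and (C2) persist, and so do the Slater points.

Put $T=\ell^n-1$ and fix ordered lists. By (C1), a search at a given point has at most $Q|I|+1$ possible answers as the key varies. A deterministic algorithm therefore has at most $(Q|I|+1)^T$ possible outputs. By (C2), it succeeds for a fraction of the keys that is at most

$$
(Q|I|+1)^{\ell^n-1}\big/Q^{\ell^n}.
$$

This is at most $1/10$ for large $Q$. Finally,

$$
|I|(10T|I|^2)^H\le(2\ell)^{n+5n^2(\ell+1)}\le(2\ell)^{8n^2\ell},
$$

so Lemma 4.1 applies. □

Taking $\ell=\lfloor L/(9n^2\ln L)\rfloor$ completes the proof of (1). Taking $\ell=2$ shows that $2^n$ searches can be necessary when $L=O(n^2)$. In particular, $T_n(\varepsilon)$ has no bound that is polynomial in $n$ and $L$.

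An affine constraint cannot be repeated at every location in this way. In the affine case we use two additional variables, and hide the later constraints near an unknown short arc of a parabola.

**Lemma 4.3.** *Let $n=2e-1$ and $\ell,Q\ge2$. There are an integer $m$, independent of $Q$, and a layered family of affine functions in $\mathbb R^n$ with*

$$
\mathcal A=[Q]^m,\qquad\ell^e\le m\le(2\ell)^e,\qquad|I|\le C_nQ\ell^e,\qquad H\le e(2\ell+2).
$$

*Each index has a depth $d(i)\in[m]$, equal to one at level zero, and the following hold.*

*(A1) The function $g_i^a$ depends only on $a_1,\dots,a_{d(i)}$.*

*(A2) Fix $x$, $k$ and $a_1,\dots,a_{k-1}$. If $k<m$, at most one value of $a_k$ occurs in keys for which an index of depth $k+1$ is exposed at $x$. If $k=m$, at most one value of $a_k$ makes $x$ feasible.*

*Proof.* For $n=1$, use the intervals from Lemma 4.2 with $m=\ell$. Describe the interval of level $t$ by two affine inequalities of depth $\max\{1,t\}$.

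Suppose that a family has been constructed in $\mathbb R^n$. Choose $\delta\in(0,1]$ so that the $\delta$-version of (A2) holds. We construct a family in the variables $x=(y,s,z)\in\mathbb R^{n+2}$.

*Construction.* A new key is a string $(b_1,\kappa_1,\dots,b_\ell,\kappa_\ell)$ with $b_t\in[Q]^m$ and $\kappa_t\in[Q]$. It has $\ell(m+1)$ digits, of which $D_t:=(t-1)(m+1)$ precede $b_t$.

Choose $\beta>0$ so that each cube $p_b+[-\beta,\beta]^n$ consists of Slater points for $b$. Put $y_1:=y$ and $y_{t+1}:=(y_t-p_{b_t})/\beta$. Let $M\ge1$ bound $|g_i^{b_t}(y_t)|$ for all keys, all $i$ and $t\le\ell$, and all $\|y\|_\infty\le1$. Starting from $w_0=1$, define for $1\le t\le\ell+1$

$$
\eta_{t,j}:=\frac{w_{t-1}^2}{4M}\Big(\frac\delta M\Big)^j,\qquad
\theta_t:=\delta\eta_{t,H},\qquad w_t:=\frac{\sqrt{\theta_t}}{2(3Q+1)}.
$$

Then $\theta_t\le w_{t-1}^2/4$ and $(3Q+1)w_t\le w_{t-1}/4$. Put

$$
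c_0:=0,\qquad c_t:=c_{t-1}+3\kappa_tw_t,\qquad\Psi_c:=z-2cs+c^2=z-s^2+(s-c)^2.
$$

Each $\Psi_c$ is affine in $(s,z)$. The new constraints are as follows.

| Type | Constraint | Range | Level | Depth |
|---|---|---|---|---|
| box | $\pm x_j\le1$ | $j\in[n+2]$ | $0$ | $1$ |
| tangent $(t,j)$ | $\Psi_{c_{t-1}+jw_t}\ge0$ | $t\in[\ell],\ 0\le j\le3Q+1$ | $t$ | $D_t+1$ |
| inner $(t,i)$ | $\eta_{t,\lambda(i)}g_i^{b_t}(y_t)\le\Psi_{c_{t-1}}$ | $t\in[\ell],\ i\in I$ | $\ell+1+\lambda(i)$ | $D_t+d(i)$ |
| chord $t$ | $\Psi_{c_{t-1}}\le\theta_t$ | $t\in[\ell+1]$ | $\ell+1+H+t$ | $\max\{1,D_t\}$ |

Property (A1) and the size bounds follow from the table.

*Slater points.* Choose $y$ with $y_{\ell+1}=0$. By downward induction, each $y_t$ is a Slater point for $b_t$. Put $s=c_\ell$ and $z=s^2+\theta_{\ell+1}/2$, so that $\Psi_c>0$ for every $c$. Downward induction also gives

$$
0\le c_\ell-c_{t-1}\le(3Q+1)w_t=\sqrt{\theta_t}/2.
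$$

Hence $\Psi_{c_{t-1}}\le3\theta_t/4$ and $\|x\|_\infty<1$. All constraints hold strictly.

*Property (A2).* Suppose that the tangent constraints of stage $t$ hold. They include $\Psi_{c_t\pm w_t}\ge0$. If $s>c_t+w_t$ and $|c-c_t|\le w_t/2$, then

$$
\Psi_c\ge(s-c)^2-(s-c_t-w_t)^2>w_t^2/4.
$$

The case $s<c_t-w_t$ is symmetric. Thus

$$
\Psi_c\le w_t^2/4\ \text{ for some }c\text{ with }|c-c_t|\le w_t/2\quad\Longrightarrow\quad|s-c_t|\le w_t.\tag{11}
$$

Given $s$ and the earlier digits, the last inequality holds for at most one value of $\kappa_t$.

If an inner index $(t,i)$ is exposed, all box and tangent constraints hold. Therefore

$$
0\le\Psi_{c_{t-1}}\le\eta_{t,\lambda(i)}\,g_i^{b_t}(y_t)\le\eta_{t,\lambda(i)}M\le w_{t-1}^2/4.\tag{12}
$$

The inner constraints of lower level then give $g_j^{b_t}(y_t)\le\delta$ for $\lambda(j)<\lambda(i)$. So $i$ is $\delta$-exposed at $y_t$ for $b_t$. Note that $y_t$ is determined by $x$ and the digits preceding $b_t$.

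There are three kinds of digits to check.

1. *Digit $k'<m$ of $b_t$.* The indices of the next depth are the inner indices $(t,i)$ with $d(i)=k'+1$. The preceding observation and the $\delta$-version of (A2) determine the digit.

2. *The last digit of $b_t$.* The only index of the next depth is chord $t+1$. If it is exposed, then chord $t$ and all inner constraints hold. Hence $g_i^{b_t}(y_t)\le\theta_t/\eta_{t,\lambda(i)}\le\delta$ for all $i$. The point $y_t$ is $\delta$-feasible, and this determines the digit.

3. *The digit $\kappa_t$.* For $t<\ell$, the indices of the next depth are tangent or inner indices of stage $t+1$. If such a tangent index is exposed, (11) applies with $c=c_t+jw_{t+1}$. If such an inner index is exposed, (12) shows that (11) applies with $c=c_t$. For $t=\ell$, feasibility includes chord $\ell+1$, and (11) applies with $c=c_\ell$.

This proves (A2). □

**Theorem 4.2.** *For every $n\ge1$ and all sufficiently small $\varepsilon$,*

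$$
T_n^{\rm aff}(\varepsilon)\ge c_n(L/\ln L)^{\lceil n/2\rceil}.
$$

*The bound holds for every fixed objective, even if $\Omega$ is finite and a Slater point exists.*

*Proof.* Let $e=\lceil n/2\rceil$. Take the family of Lemma 4.3 with $Q=10m^2$, and add an unused variable if $n$ is even. Put $T=m-1$, fix ordered lists and a deterministic algorithm, and choose the key uniformly.

We use a simulation argument familiar from lower bounds in convex optimization [11]. In the simulated run, the $t$th search ignores all indices of depth greater than $t$. By (A1), its answer depends only on $a_1,\dots,a_t$, and its trial point $x^t$ depends only on $a_1,\dots,a_{t-1}$.

The real and simulated runs can first differ at search $t$ only if an index of some depth $k+1>t$ is exposed at $x^t$. Since $k\ge t$, the point $x^t$ is determined by $a_1,\dots,a_{k-1}$. By (A2), this event has probability at most $1/Q$ for each pair $(t,k)$. The simulated output depends only on $a_1,\dots,a_{m-1}$, so it is feasible with probability at most $1/Q$. The real output is therefore feasible with probability at most

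$$
(Tm+1)/Q\le1/10.
$$

Both $T$ and $|I|$ are bounded by polynomials in $\ell$, and $H\le C_n\ell$. Lemma 4.1 thus applies whenever $L>C_n\ell\ln\ell$. We may take $\ell$ of order $L/\ln L$, and at least $m\ge\ell^e$ searches are needed. □

Together with Theorem 3.2, this proves (2).

## 5. Concluding remarks

We have determined the optimal exponent of $\log(1/\varepsilon)$ for (P) when the dimension is fixed, the constraints are seen only through searches, and the bound is independent of conditioning. The exponent is $n$ for convex constraints and $\lceil n/2\rceil$ for affine constraints. In the convex case it is attained by an exchange method that keeps at most $n$ constraints between iterations.

The powers of $\log\log(1/\varepsilon)$ in (1) and (2) remain undetermined. The constants in Algorithm 2.2 come from Ramsey's theorem and are far too large for computation, so a practical method with the same exponent would be of interest. We also do not know the optimal exponent for intermediate classes such as convex quadratic constraints.
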